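# Function-on-Function Geometric Quantile Regression with Discretely Observed Responses: Identification and the Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Geometric quantiles treat a functional response as one element of a Hilbert space, and their theory presumes that entire curves are available. This paper determines what can be learned about a function-on-function geometric quantile regression when each of $n$ response curves is recorded, with noise, at only $m$ random points. Unlike its counterpart in mean regression, the regression operator is not identified for any fixed $m$, even without noise. Its largest possible ambiguity has exact order $m^{-p}$, where $p$ is the small-ball exponent of the response. We then obtain the minimax prediction rate for all $n$ and $m$, including its logarithmic factors, with no moment condition on the response. The rate has four terms, and two of them arise because the norm of a curve is unobserved. It gives the necessary and sufficient sampling frequency for matching the accuracy available from complete curves.

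*Key words and phrases:* Discretely observed functional data, Function-on-function regression, Geometric quantile, Minimax rate, Phase transition, Polynomial approximation.

## 1. Introduction

Geometric quantiles (Chaudhuri, 1996) extend univariate quantiles to Hilbert spaces and include the spatial median as their central case. They are an established tool for functional data (Gervini, 2008; Cardot et al., 2013; Chakraborty and Chaudhuri, 2014; Chowdhury and Chaudhuri, 2019). Recently, Li et al. (2026) built a function-on-function (FoF) regression on them, arguing that a response should be modeled as a whole curve and not one time point at a time. They proved convergence rates for a sieve estimator and for a smoothed distributed version.

These results concern completely observed curves, whereas actual data consist of finitely many noisy measurements. For means, the cost of discrete sampling is well understood. Cai and Yuan (2011) obtained the squared-error rate $n^{-1}+(nm)^{-2\beta/(2\beta+1)}$ for a mean function of smoothness $\beta$; see also Zhang and Wang (2016). Yan and Yao (2026) established minimax rates for functional linear regression from sparse to dense designs. Robust counterparts were developed by Kalogridis and Van Aelst (2023), Shao and Yao (2023) and Kalogridis et al. (2026). Their losses act on individual measurements, so their location targets are pointwise.

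Geometric quantiles pose a different problem. Their estimating equation averages the spatial sign $f/\|f\|$ of a residual curve $f$. The denominator depends on the whole of that curve, so it cannot be recovered by pooling measurements across subjects. The sign is also singular at the origin. To our knowledge, the optimal rate under discrete sampling has not been determined even for the spatial median without covariates.

### 1.1 The contributions

The first contribution concerns identification. No fixed number of measurements per curve identifies a geometric quantile, and we find the exact order of the remaining ambiguity.

The second contribution is the minimax rate of linear FoF geometric quantile regression for all $(n,m)$, with upper and lower bounds that agree up to constants. The rate of Li et al. (2026, Theorem 4) contains a bias $h^p$, where $h$ is a bandwidth chosen by the analyst. We show that discrete sampling imposes a bandwidth of its own, whose bias no estimator can avoid. With an infinite-dimensional covariate, a further term of order $(nm^2)^{-c}$ appears, with an explicit exponent $c$.

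The upper bound rests on a nearly unbiased estimator of the spatial sign of a single noisy curve. Several ingredients are borrowed:

- Polynomial approximation, its use after a pilot step, and moment matching come from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016).
- Discarding products of many high frequencies is in the spirit of Robins et al. (2008).
- Random high-frequency alternatives are standard in nonparametric testing (Ingster and Suslina, 2003).

### 1.2 Organization of the article

Section 2 gives the model and the estimator. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Geometric quantile regression with discretely observed responses

### 2.1 Notation

Let $\mathcal H_X$ be a separable infinite-dimensional Hilbert space with orthonormal basis $\{e_j\}$. Let $\mathcal H_Y=L^2[0,1]$, with basis $\phi_1=1$ and $\phi_l(t)=\sqrt2\cos\{(l-1)\pi t\}$ for $l\ge2$. Write $f_l=\langle f,\phi_l\rangle$ and $\operatorname{sgn}f=f/\|f\|$.

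Fix $\beta>1/2$ and put $\|f\|_\beta^2=\sum_l l^{2\beta}f_l^2$, so that $\|f\|_\infty\le C\|f\|_\beta$. For a linear operator $B:\mathcal H_X\to\mathcal H_Y$, put
$$\|B\|_\beta^2=\sum_j\|Be_j\|_\beta^2,\qquad \|B\|_X^2=\mathbb E\|BX\|^2 .$$
Positive constants $c$ and $C$ may change between occurrences. They depend only on the fixed parameters of the model.

### 2.2 The model

Fix an index $\tau$ with $\|\tau\|<1$ and $\|\tau\|_\beta<\infty$. For $Y\sim\mu$, let $S_\mu(y)=\mathbb E\operatorname{sgn}(y-Y)$. The geometric quantile $Q_\mu$ minimizes $\mathbb E(\|y-Y\|-\|Y\|)-\langle\tau,y\rangle$. If $\mu$ is atomless and not concentrated on a line, it is the unique solution of $S_\mu(y)=\tau$.

For $n$ independent and identically distributed (i.i.d.) subjects, we observe $X_i$ and the pairs $(T_{ij},Z_{ij})$, where
$$Z_{ij}=Y_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m .$$
Given $a\in(1/2,\infty]$, $p>2$ and $R\ge1$, let $\mathcal P$ be the class of models satisfying the following assumptions.

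- **A1.** $\|X\|\le1$, and the eigenvalues of $\Sigma=\mathbb E(X\otimes X)$ satisfy $\lambda_j\le j^{-2a}$. The case $a=\infty$ means instead that the rank of $\Sigma$ is at most a fixed integer.
- **A2.** The conditional $\tau$-geometric quantile of $Y$ given $X$ is $B^*X$, with $\|B^*\|_\beta\le R$.
- **A3.** Almost surely, $\|Y\|_\beta\le R(1+\|Y\|)$ and $\mathbb P(\|Y\|\le R\mid X)\ge1/2$.
- **A4.** Almost surely, $\mathbb P(\|Y-y\|\le r\mid X)\le Rr^p$ for all $y\in\mathcal H_Y$ and $r>0$.
- **A5.** Given $(X,Y)$, the pairs $(T_j,\varepsilon_j)$ are i.i.d. and $T_j$ is uniform on $[0,1]$. Moreover, $\mathbb E(\varepsilon_j\mid X,Y,T_j)=0$ and $\mathbb E(\varepsilon_j^2\mid X,Y,T_j)\le1$.

Assumption A2 is the linear model of Li et al. (2026), imposed at a single index. An intercept is included by giving $X$ a constant coordinate. Assumption A3 restricts the shape of a curve but allows its magnitude to have no moments.

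Assumption A4 is a version of the inverse moment condition $A_{10}$ of Li et al. (2026) that is uniform in the center. It holds with an integer $p$ when some $p$ orthonormal scores of $Y$ have a bounded joint conditional density. Assumption A5 leaves the noise law unknown and permits heteroscedasticity.

For $n\ge3$ and $m\ge1$, define
$$k=\min(m,\log n),\qquad L=\max\Big\{\Big(\frac{k}{m^2}\Big)^{\frac{2\beta}{4\beta+1}},\ \frac km\Big\},\qquad h=\frac{\sqrt L}{k}.\tag{2.1}$$
Let $\delta=\delta_1+\delta_2+\delta_3+h^p$, where
$$\delta_1=n^{-\frac1{2+1/a}},\qquad \delta_2=(nm)^{-\frac1{2+1/\beta}},\qquad \delta_3=(nm^2)^{-\frac1{2+1/a+1/(2\beta)}}.\tag{2.2}$$
Note that $L\le1$ and $m^{-1}\le h\le m^{-1/3}$.

### 2.3 Estimation

If $m>n$, we keep only $n$ measurements per curve. This loses nothing, since $\delta\le4\delta_1$ at $m=n$. If $m$ is then below a constant $m_0$, we have $\delta\ge c$ and take $\hat B=0$. Thus suppose that $m_0\le m\le n$.

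**The sign of one curve.** Suppose that $Z_j=f(T_j)+\varepsilon_j$, $j\le m$, and split these measurements into four groups of size $\lfloor m/4\rfloor$.

Let $P$ be a polynomial in finitely many coefficients of $f$. Its unbiased U-statistic $\mathcal U(P)$, computed from one group, replaces each monomial $f_{l_1}\cdots f_{l_i}$ by the average of $\prod_{v\le i}Z_{j_v}\phi_{l_v}(T_{j_v})$ over distinct $j_1,\dots,j_i$.

The construction uses constants $\epsilon_0$ (small), $C_0$ and $C_1$ (large), $c_1$ (small) and $m_0$ (large), fixed in this order. Put
$$\kappa=\lceil c_1k\rceil,\qquad \Theta=(me^\kappa)^{C_0},$$
and let $K$ be the least odd integer exceeding $C_1(\kappa+\log m)$. For $u$ in the grid $\{(7/8)^i:i\ge0\}$, put
$$J_u=\lceil2(16/u)^{1/(2\beta)}\rceil,\qquad \eta_u=J_u/(mu)^2 .$$
Let $u_0$ be the smallest grid point with
$$K\{(mu)^{-1}+\eta_u\}\le\epsilon_0.\tag{2.3}$$
The choice of $c_1$ and $m_0$ ensures that $u=1$ satisfies (2.3). Since $K\le Ck$, we have $1/m\le u_0\le CL$.

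*Step 1 (rescaling).* Cut the first group into blocks of a large fixed size, and take the median of the block averages of $1+|Z_j|$. Divide all remaining measurements by a large constant times this median. In Steps 2–4, $f$ denotes the rescaled curve, whose sign is unchanged.

*Step 2 (locating the norm).* For a grid point $u$, define frequency blocks $I_0=[1,J_u]$ and $I_d=(2^{d-1}J_u,2^dJ_u]$, $d\ge1$. Put
$$\xi_d=\frac1u\sum_{l\in I_d}f_l^2,\qquad \xi(z)=\sum_{d\ge0}\xi_dz^d,\qquad \pi_K(\xi)=\sum_{j>K/2}\binom Kj\xi^j(1-\xi)^{K-j}.$$
Start at $u=1$. Move down the grid as long as $u>u_0$ and $\mathcal U\{\pi_K(\xi_0)\}<1/2$, using the second group.

*Step 3 (approximating $\xi^{-1/2}$).* Choose $q(\xi)=\sum_jb_j(1-\xi)^j$ according to the final value of $u$.

- If $u>u_0$, take the Taylor polynomial of $\xi^{-1/2}$ at $1$, of degree $O(\log m)$, with error at most $m^{-p}$ on $[1/4,1]$. Then $0\le b_j\le1$. Put $H_u=16$.
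- If $u=u_0$, define $q$ by $tq(t^2)=F(t)/F(1)$, where $F(t)=\int_0^t\{\mathsf T_{2\kappa+1}(v)/v\}^{2\lceil p\rceil}dv$ and $\mathsf T_j$ is the Chebyshev polynomial of degree $j$. Put $H_u=\sum_j2^j|b_j|$.

*Step 4 (assembly).* For real $t$, write $[\sum_dg_dz^d]_t=\sum_{d\le t}g_d$. Let $D$ be the least integer, possibly negative, with $H_u2^{-\beta D}\le\delta/u$. Set
$$\tilde g_l=u^{-1/2}\;\mathcal U\big([q(\xi(z))]_{(D-d)/2}\big)\;\mathcal U(f_l),\qquad l\in I_d,\quad 0\le d\le D,\tag{2.4}$$
and $\tilde g_l=0$ otherwise. The two U-statistics use the third and fourth groups, respectively. The estimated sign is $\hat g=\tilde g\,\mathbb I(\|\tilde g\|\le\Theta)$.

In (2.4), the reciprocal norm is estimated less accurately when it multiplies a higher frequency. This keeps the variance at its optimal order.

**The regression operator.** Let $t^*=\lceil C\log n\rceil$ with $C$ large. Form disjoint batches of subjects of sizes $n_t=\lfloor n/\{2(t^*+1-t)^2\}\rfloor$, $t\le t^*$, and start from $B_0=0$.

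For each subject in batch $t$, compute $\hat g$ for the residual curve $B_{t-1}X-Y$ from the values $(B_{t-1}X)(T_j)-Z_j$. With $\mathbb P_t$ denoting the batch average, set
$$B_t=\arg\min_{\|B\|_\beta\le R}\Big[\mathbb P_t\Big\{\langle\hat g-\tau,BX\rangle+\frac\Lambda2\|(B-B_{t-1})X\|^2\Big\}+\delta^2\|B\|_\beta^2\Big],\tag{2.5}$$
where $\Lambda$ is the constant in Lemma 1 below. The estimator is $\hat B=B_{t^*}$.

## 3. Theoretical properties

Throughout this section, $R\ge R_0$, where $R_0$ depends only on $(a,\beta,p,\tau)$. This restriction is needed only for the lower bounds.

### 3.1 Identification

Call two models *$m$-equivalent* if they give the same law to $(X,(T_j,Z_j)_{j\le m})$. Let $\mathcal D_m$ be the supremum of $\|B-B'\|_X$ over the operators of $m$-equivalent pairs in $\mathcal P$.

**Theorem 1.** *For all $m\ge1$,*
$$cm^{-p}\le\mathcal D_m\le Cm^{-p}.$$
*Moreover, for every $m$, there is an $m$-equivalent pair in $\mathcal P$ with no measurement noise and $\|B-B'\|_X>0$.*

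One measurement per curve identifies a conditional mean, and two identify a covariance. By Theorem 1, no finite number identifies a geometric quantile.

### 3.2 Minimax rate

**Theorem 2.** *For all $n\ge3$ and $m\ge1$,*
$$\inf_{\hat B}\sup_{\mathcal P}\mathbb E\|\hat B-B^*\|_X^2\ \asymp\ n^{-\frac2{2+1/a}}+(nm)^{-\frac2{2+1/\beta}}+(nm^2)^{-\frac2{2+1/a+1/(2\beta)}}+h^{2p},\tag{3.1}$$
*and the estimator of Subsection 2.3 attains this rate. If $a\ge2\beta$ and $m\ge\log n$, the rate is unchanged when the noise is known to be independent standard normal.*

The first term is the minimax rate for complete curves, since its lower bound does not use discrete sampling. The second is the familiar cost of recovering a smooth function from $nm$ points.

The third term is the cost of learning how the high-frequency energy of the response varies with $X$. This energy enters the norm in the spatial sign, even when it has no effect on the conditional mean. The term is dominated by the second when $a\ge2\beta$.

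The fourth term comes from curves within distance about $h$ of the quantile. They may have probability of order $h^p$, and their average sign cannot be resolved. When $m$ grows polynomially in $n$,
$$h\asymp m^{-\frac{2\beta}{4\beta+1}}(\log n)^{-\frac{3\beta+1}{4\beta+1}}.\tag{3.2}$$
Additional subjects therefore reduce this term only logarithmically. Once $\log n\ge m$, they do not reduce it at all, because $h=1/m$.

If $4\beta/3<a<2\beta$ and $p$ is large, the fourth, third, second and first terms dominate in turn as $m$ grows.

**Corollary 1.** *Uniformly consistent estimation is possible if and only if $n\to\infty$ and $m\to\infty$. The complete-curve rate $\delta_1^2$ is attainable if and only if*
$$m\gtrsim\max\Big\{\delta_1^{-(1/\beta-1/a)},\ \ \delta_1^{-1/(4\beta)},\ \ \delta_1^{-\frac{4\beta+1}{2\beta p}}(\log n)^{-\frac{3\beta+1}{2\beta}}\Big\}.$$

This follows by comparing each term of (3.1) with the first. The condition $h^p\lesssim\delta_1$ forces $m$ to grow at least polynomially, so (3.2) applies.

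**Remark 1.** The case $a=\infty$ covers function-on-scalar regression and, with a constant covariate, the spatial median. Root-$n$ estimation is then possible exactly when
$$m\gtrsim n^{\frac1{2\beta}}+n^{\frac{4\beta+1}{4\beta p}}(\log n)^{-\frac{3\beta+1}{2\beta}}.$$
This agrees with the threshold of Cai and Yuan (2011) for the mean if and only if $p\ge2\beta+1/2$.

## 4. Conclusion

Treating a response as a whole curve has a sampling cost, and Theorems 1 and 2 give its exact order. Geometric quantile regression cannot be uniformly consistent with boundedly many measurements per curve. It reaches the complete-curve rate at the frequency in Corollary 1.

Some restrictions remain. The covariate is completely observed, the link is linear, and the design is uniform. The estimator uses the parameters of the class and is designed to establish attainability, not as a tuned practical procedure. Finally, the almost sure bound in A3 allows bounded infinite series and heavy-tailed finite expansions, but excludes Gaussian processes of infinite rank.

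## Supplementary Materials

### S1. Auxiliary lemmas

**Lemma 1.** *Suppose that $\mu\{\|Y\|\le R\}\ge1/2$ and that every ball of radius $r$ has mass at most $Rr^p$. There are constants $0<\Lambda_0<\Lambda$ such that $S_\mu$ is $\Lambda$-Lipschitz and*
$$\langle S_\mu(y)-S_\mu(y'),y-y'\rangle\ge\Lambda_0\|y-y'\|^2\qquad(\|y\|,\|y'\|\le R).$$

*Proof.* We have
$$\|\operatorname{sgn}f-\operatorname{sgn}f'\|\le2\|f-f'\|/\|f\|\tag{S1}$$
and $\sup_y\mathbb E\|y-Y\|^{-1}\le C$. This gives the Lipschitz bound.

The points of norm at most $R$ within distance $r\le1$ of a line are covered by $C/r$ balls of radius $2r$. They have mass at most $Cr^{p-1}\le1/4$ for a small fixed $r$. Hence, with probability at least $1/4$, $\|Y\|\le R$ and $Y$ is at distance at least $r$ from the line.

Along that line, $y\mapsto\|y-Y\|$ is convex. On the event just described, its second derivative is $\operatorname{dist}(Y,\text{line})^2/\|y-Y\|^3\ge r^2/(2R)^3$ for $\|y\|\le R$. Taking expectations proves the second bound. ∎

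**Lemma 2.** *Suppose that $\|f\|_\beta\le1$ and that the noise satisfies A5. Let $P$ be a real polynomial of degree at most $m'=\lfloor m/4\rfloor$. Then*
$$\mathbb E\,\mathcal U(P)^2\le\mathbb E|P(f+\sigma\zeta)|^2,$$
*where $\sigma^2=C/m$ and the $\zeta_l$ are independent standard complex normal variables.*

*Proof.* The vectors $(Z_j\phi_l(T_j))_l$ have mean $(f_l)$. Their covariance is at most $C'I$, because $\mathbb E\{Zv(T)\}^2\le(\|f\|_\infty^2+1)\|v\|^2$.

Expand each vector about its mean. Then $\mathcal U(P)$ is a sum of orthogonal terms, the $i$th being the average of $\nabla^iP(f)/i!$ applied to $i$ distinct centered vectors. Hence
$$\mathbb E\,\mathcal U(P)^2\le\sum_i\binom{m'}i^{-1}\frac{C'^i\|\nabla^iP(f)\|_{\rm HS}^2}{i!^2}\le\sum_i\Big(\frac{eC'}{m'}\Big)^i\frac{\|\nabla^iP(f)\|_{\rm HS}^2}{i!},$$
using $m'!/(m'-i)!\ge(m'/e)^i$. By orthogonality of complex Gaussian monomials (Bargmann, 1961), the last sum equals $\mathbb E|P(f+\sigma\zeta)|^2$ with $\sigma^2=eC'/m'$. It increases with $\sigma$. ∎

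We also use the moment form of Bernstein's inequality. For complex weights $w_l$ and $i\ge1$,
$$\Big\|\sum_lw_l(2\sigma f_l\zeta_l+\sigma^2\zeta_l^2)\Big\|_{L^{2i}}^2\le C\Big\{\frac im\sum_l|w_l|^2f_l^2+\frac i{m^2}\sum_l|w_l|^2+\frac{i^2}{m^2}\max_l|w_l|^2\Big\}.\tag{S2}$$

### S2. The estimated spatial sign

Put $\gamma=\beta/a$ and $V=n\delta^{2+1/a}$. The four terms of $\delta$ give, respectively,
$$V\ge1,\qquad V\ge\frac{\delta^{1/a-1/\beta}}m,\qquad V\ge\frac{\delta^{-1/(2\beta)}}{m^2},\qquad V\ge nm^{-4p}.\tag{S3}$$

**Proposition 1.** *Let $m_0\le m\le n$. Let $f$ be a random curve, observed as in A5, such that $\|f\|_\beta\le3R^2(1+\|f\|)$ and $\mathbb P(\|f\|\le r)\le Rr^p$ for all $r>0$. Then*
$$\|\mathbb E\hat g-\mathbb E\operatorname{sgn}f\|\le C\delta,\qquad \mathbb E\hat g_l^2\le v_l,$$
*where the numbers $v_l$ do not depend on the laws of $f$ and the noise, and $\sum_ll^{-\gamma}v_l\le CV$.*

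*Proof.* Until part (e), we condition on the curve. Let $r$ be its norm before rescaling.

**(a) The pilot steps.** Before rescaling,
$$\frac{cr^2}{1+r}\le\frac{r^2}{\|f\|_\infty}\le\int|f|\le\mathbb E|Z|\le1+r,\qquad \operatorname{Var}|Z|\le1+r^2.$$
By Chebyshev's and Hoeffding's inequalities, the median in Step 1 has order $1+r$, except with probability $e^{-cm}$. Outside this exception, the rescaled curve satisfies
$$\|f\|_\beta\le1,\qquad x:=\|f\|^2\asymp\min(r^2,1),\tag{S4}$$
and the noise variance is still at most one. Since $2^d<2l/J_u$ for $l\in I_d$ and $d\ge1$,
$$\sum_{d\ge1}2^{2\beta d}\xi_d\le u^{-1}(2/J_u)^{2\beta}\le1/16.\tag{S5}$$

Replacing $f$ by $f+\sigma\zeta$ replaces $\xi_d$ by $\xi_d+N_d$, where
$$N_d=u^{-1}\sum_{l\in I_d}(2\sigma f_l\zeta_l+\sigma^2\zeta_l^2).$$
Consider a grid point $u\ge\max(x,u_0)$. By (S2) and (2.3), $\|N_0\|_{L^{2K}}\le1/32$ when $\epsilon_0$ is small. If $\xi_0\le1/4$, Hölder's inequality gives
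$$\|\pi_K(\xi_0+N_0)\|_{L^2}\le2^K\Big(\frac9{32}\cdot\frac{25}{32}\Big)^{K/2}=\Big(\frac{15}{16}\Big)^K.$$
Since $1-\pi_K(\xi)=\pi_K(1-\xi)$, the same bound holds for $1-\pi_K$ when $\xi_0\ge3/4$.

Lemma 2 applies, because $2K\le m'$ by (2.3). Except with probability $4(15/16)^{2K}$, Step 2 therefore continues at $u>u_0$ if $x\le u/4$, and stops if $x>7u/8$.

Call the pilots *good* if (S4) holds and the final $u$ satisfies
$$x\le u,\qquad\text{and either }u=u_0\text{ or }x>u/4.$$
There are $O(\log m)$ relevant grid points. Hence the pilots fail to be good with probability at most
$$e^{-cm}+C(\log m)(15/16)^{2K}\le\Theta^{-3},$$
by the choice of $C_1$, $c_1$ and $m_0$. In parts (b)–(d), we condition on good pilots.

**(b) The polynomials.** On $[0,1]$, $|\mathsf T_{2\kappa+1}(v)|=|\sin\{(2\kappa+1)\arcsin v\}|$. This is at most one, and it is at least $c\kappa v$ for $v\le c/\kappa$. Thus
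$$F(1)\ge c\kappa^{2\lceil p\rceil-1},\qquad 0\le F(1)-F(t)\le t^{1-2\lceil p\rceil}.$$
When $u=u_0$, it follows that $|tq(t^2)-1|\le C(1+\kappa t)^{-p-1}$ on $[0,1]$. This polynomial has degree $O(\kappa)$. The absolute coefficients of $\mathsf T_j$ sum to at most $3^j$, so $1\le H_{u_0}\le e^{C\kappa}$.

Now use $\kappa/\sqrt{u_0}\ge c/h$, (S4), and $\delta\ge h^p\ge m^{-p}$. In both cases of Step 3,
$$\|u^{-1/2}q(x/u)f-\operatorname{sgn}f\|\le C(1+r/h)^{-p-1}+C\delta.\tag{S6}$$
Both $\deg q$ and $D$ are at most $C(\kappa+\log m)$, and hence at most $K$.

**(c) Frequency truncation.** The norm $\|\sum_dg_dz^d\|_*=\sum_d2^{2\beta d}|g_d|$ is submultiplicative. Let $\theta=\|1-\xi(z)\|_*$. By (S5), $\theta\le7/8$ if $u>u_0$, and $\theta\le17/16$ in any case. Therefore
$$\sum_j|b_j|(\theta+1/16)^j\le H_u.\tag{S7}$$
In particular, $\|q(\xi(z))\|_*\le H_u$. As $\xi(1)=x/u$, this gives
$$\big|[q(\xi(z))]_t-q(x/u)\big|\le H_u2^{-2\beta t}$$
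for every real $t$, including negative $t$. Taking $t=(D-d)/2$ on $I_d$ yields
$$\|\mathbb E\tilde g-u^{-1/2}q(x/u)f\|\le H_u2^{-\beta D}\Big(\sum_{d\ge0}2^{2\beta d}\xi_d\Big)^{1/2}\le\frac{2\delta}u\le C\delta(1+r^{-2}).\tag{S8}$$

**(d) Second moments.** Put $N(z)=\sum_{d\le K}N_dz^d$ and $\bar\eta_u=\eta_u+K^2\eta_u^2\le1$. We claim that, for $0\le i\le K$ and $t\le K$,
$$\mathbb E\big|[N(z)^i]_t\big|^2\le C\,16^{-2i}(1+2^t\bar\eta_u).\tag{S9}$$
This is trivial if $i=0$ or $t<0$. For $i=1$, it follows from (S2).

For $i\ge2$, apply (S2) on the circle $|z|=2^{-1/2}e^{-i/K}$, with $w_l=z^d/u$ on $I_d$. There,
$$\sum_l|w_l|^2f_l^2\le\frac1u,\qquad \sum_l|w_l|^2\le\frac{CJ_uK}{iu^2}.$$
Consequently,
$$\|N(z)\|_{L^{2i}}^2\le\omega_i:=C\{i/(mu)+K\eta_u\}.$$
By Cauchy's formula, the coefficient of $z^d$ in $N(z)^i$ has $L^2$ norm at most $2^{d/2}e^i\omega_i^{i/2}$ for $d\le K$. The left side of (S9) is thus at most $C2^t(e^2\omega_i)^i$.

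We have $\omega_i\le C\epsilon_0$ by (2.3). We also have $\omega_i^2\le Ci^2\bar\eta_u$, because $(mu)^{-2}\le\eta_u$. The resulting bound $C2^ti^2\bar\eta_u(C\epsilon_0)^{i-2}$ proves (S9) for small $\epsilon_0$.

Expand $\{1-\xi(z)-N(z)\}^j$ binomially, and use the identity $[GN^i]_t=\sum_dG_d[N^i]_{t-d}$ for $G=\sum_dG_dz^d$. Lemma 2, (S7) and (S9) give
$$\mathbb E\,\mathcal U\big([q(\xi(z))]_t\big)^2\le CH_u^2(1+2^t\bar\eta_u).$$
The two factors in (2.4) are independent, and $f_l^2\le\min(u,l^{-2\beta})$. Hence, for $l\in I_d$ with $d\le D$,
$$\mathbb E\tilde g_l^2\le v_l(u):=CH_u^2\Big\{\min\Big(1,\frac{l^{-2\beta}}u\Big)+\frac1{mu}\Big\}\big(1+2^{(D-d)/2}\bar\eta_u\big).$$
Put $v_l(u)=0$ for all other $l$. In the bounds that follow, we may assume $D\ge0$.

The highest frequency used is $J_*=2^DJ_u$, and
$$2^D\le C(H_uu/\delta)^{1/\beta},\qquad J_*\le C(H_u/\delta)^{1/\beta}.$$
We can therefore fix $C_0$, independently of $C_1$ and $c_1$, so that
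$$J_*\le\Theta,\qquad \sum_lv_l(u)\le\Theta m^{-p}.\tag{S10}$$

For a sharper bound, use $\sum_l\min(1,l^{-2\beta}/u)\le Cu^{-1/(2\beta)}$ and $2^{D-d}\le J_*/l$. These give
$$\sum_ll^{-\gamma}v_l(u)\le CH_u^2\Big[\frac{1+2^{D/2}\bar\eta_u}{u^{1/(2\beta)}}+\frac{J_*^{(1-\gamma)_+}+(1+\bar\eta_uJ_*^{1/2})\log(eJ_*)}{mu}\Big].$$
Since $\log(eJ_*)\le CK\le Cmu$, the first two inequalities of (S3) imply
$$\sum_ll^{-\gamma}v_l(u)\le CH_u^4\big\{V/u+\delta^{-1/(2\beta)}\bar\eta_u\big\}.\tag{S11}$$

**(e) Averaging over the curve.** With good pilots, truncation at $\Theta$ changes the mean by at most $\mathbb E\|\tilde g\|^2/\Theta\le m^{-p}$. Pilots that are not good contribute a bias of at most $(1+\Theta)\Theta^{-3}\le Cm^{-p}$. The small-ball bound gives
$$\mathbb E(1+r/h)^{-p-1}\le Ch^p,\qquad \mathbb Er^{-2}\le C.$$
Together with (S6) and (S8), this proves the bias bound.

By (S4), the pilots are good and select $u$ with probability at most $Cu^{p/2}$. We may thus take
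$$v_l=C\sum_{u\ge u_0}u^{p/2}v_l(u)+\Theta^{-1}\mathbb I(l\le\Theta).$$
Let $c_2=1/\{2(C_0+4p)\}$. If $m<n^{c_2}$ and $c_1$ is small, then (S10) and (S3) give
$$\sum_lv_l\le C\Theta\le Cnm^{-4p}\le CV.$$

Now suppose that $m\ge n^{c_2}$. Since $p>2$, we have $\sum_uu^{p/2-1}\le C$. Each of the two terms of $u^{p/2}\bar\eta_u$ is comparable to a multiple of a power of $u$. Comparing with the two ends of the grid gives
$$\sum_{u\ge u_0}u^{p/2}\bar\eta_u\le Cm^{-2}+Cu_0^{p/2}\log m.$$
By (S11) and the third inequality of (S3),
$$\sum_ll^{-\gamma}v_l\le CV+CH_{u_0}^4\big\{u_0^{p/2-1}V+u_0^{p/2}\delta^{-1/(2\beta)}\big\}\log m.$$
Recall that $u_0\le Ck^2h^2$, $\delta\ge h^p$ and $h\le m^{-1/3}$. The last term is therefore at most
$$CH_{u_0}^4k^{p+1}m^{-c_3}V,\qquad c_3=\tfrac13\min\{p-2,\ p-p/(2\beta)\}>0.$$
Finally, $H_{u_0}\le Cn^{C'c_1}$, where $C'$ depends only on $p$. For small $c_1$, the last term is at most $CV$. ∎

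### S3. Proof of the upper bound in Theorem 2

Condition on the first $t-1$ batches. Write $B=B_{t-1}$, $\Delta=B-B^*$ and $\Delta_+=B_t-B^*$. By A3 and A4, Proposition 1 applies to $f=BX-Y$ conditionally on $X$.

Define
$$M(B)=\mathbb E\{\|BX-Y\|-\|Y\|-\langle\tau,BX\rangle\},$$
whose derivative is $M'(B)A=\mathbb E\langle\operatorname{sgn}(BX-Y)-\tau,AX\rangle$. By Lemma 1, $M$ is $\Lambda_0$-strongly convex and $\Lambda$-smooth in $\|\cdot\|_X$ on $\{\|B\|_\beta\le R\}$. As $M(B_t)\ge M(B^*)$, it follows that
$$M'(B)\Delta_+\ge\frac{\Lambda_0}2\|\Delta\|_X^2-\frac\Lambda2\|B_t-B\|_X^2.\tag{S12}$$
The optimality condition for (2.5), tested at $B^*$, gives
$$\mathbb P_t\langle\hat g-\tau,\Delta_+X\rangle+\Lambda\,\mathbb P_t\langle(B_t-B)X,\Delta_+X\rangle\le4R^2\delta^2.\tag{S13}$$

We next replace the batch averages by expectations. In an eigenbasis of $\Sigma$, define
$$\|A\|_\delta^2=\|A\|_X^2+\delta^2\|A\|_\beta^2=\sum_{l,j}(\lambda_j+\delta^2l^{2\beta})A_{lj}^2.$$
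Assumption A1 gives $\sum_j\lambda_j/(\lambda_j+s)\le Cs^{-1/(2a)}$ for all $s>0$.

Let $W_1$ be the norm, dual to $\|\cdot\|_\delta$, of the functional $A\mapsto(\mathbb P_t-\mathbb E)\langle\hat g-\tau,AX\rangle$. By Proposition 1,
$$\mathbb EW_1^2\le\frac2{n_t}\sum_{l,j}\frac{(v_l+\tau_l^2)\lambda_j}{\lambda_j+\delta^2l^{2\beta}}\le\frac{C\delta^{-1/a}V}{n_t}=\frac{Cn\delta^2}{n_t}.$$
Similarly, let $W_2=\|\{\mathbb P_t(X\otimes X)-\Sigma\}(\Sigma+\delta^2I)^{-1/2}\|_{\rm HS}$. Then $\mathbb EW_2^2\le C\delta^{-1/a}/n_t\le Cn\delta^2/n_t$, and
$$|(\mathbb P_t-\mathbb E)\langle(B_t-B)X,\Delta_+X\rangle|\le2RW_2\|\Delta_+\|_\delta.$$
The conditional bias of $\hat g$ contributes at most $C\delta\|\Delta_+\|_X$. Also, $\|\Delta_+\|_\delta\le\|\Delta_+\|_X+2R\delta$.

Combine these bounds with (S12), (S13) and the identity
$$2\langle B_t-B,\Delta_+\rangle_X=\|\Delta_+\|_X^2-\|\Delta\|_X^2+\|B_t-B\|_X^2.$$
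The result is
$$\Lambda\|\Delta_+\|_X^2\le(\Lambda-\Lambda_0)\|\Delta\|_X^2+C(W_1+W_2+\delta)(\|\Delta_+\|_X+\delta).$$
By Young's inequality, there is a constant $\varrho<1$ such that
$$\mathbb E\|B_t-B^*\|_X^2\le\varrho\,\mathbb E\|B_{t-1}-B^*\|_X^2+Cn\delta^2/n_t.$$
Iterating gives
$$\mathbb E\|\hat B-B^*\|_X^2\le R^2\varrho^{t^*}+C\delta^2\sum_{j\ge0}(j+1)^2\varrho^j\le C\delta^2.\qquad∎$$

### S4. Proof of the lower bound in Theorem 2

We use two standard facts.

- **Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\{0,1\}^N$. If neighboring laws have Hellinger affinity bounded below, or Kullback–Leibler divergence bounded above, then every estimator of the index has maximal expected Hamming loss at least $cN$.
- **Moment matching** (Lepski et al., 1999). Suppose that a continuous function on a compact interval has uniform distance $e_*$ from the polynomials of degree at most $K'$. Then there are two probability measures with the same first $K'$ moments under which its integrals differ by $2e_*$.

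*Binary noise* will mean that $Z\in\{-1,1\}$ has conditional mean $Y(T)$. It satisfies A5 when $\|Y\|_\infty\le1$.

**A base law.** Let $\mathcal E$ be the span of $\tau,\phi_1,\dots,\phi_{\lceil p\rceil}$. Let $Y_0\sim\mu_0$ take values in $\mathcal E$, with norm uniform on $[b/2,b]$. Independently of the norm, let $-\operatorname{sgn}Y_0$ have the von Mises–Fisher law with mean vector $\tau$. Then $Q_{\mu_0}=0$, and $\mu_0$ has a bounded density on $\mathcal E$.

Choose $b$ so small that $\|Y_0\|_\beta$ and $\|Y_0\|_\infty$ are at most $1/4$. Put $\mathcal A=\{y:\langle\operatorname{sgn}y,\phi_1\rangle>1/2\}$.

When the constants below are small, all the response laws we construct satisfy $\|Y\|_\beta\le1$ and $\|Y\|_\infty\le1/2$. They also satisfy A4 with one fixed constant. Lemma 1 then gives
$$\|Q_\mu\|\asymp\|S_\mu(0)-\tau\|\ \text{ when the right side is small},\qquad \|Q_\mu-Q_{\mu'}\|\ge c\|(S_\mu-S_{\mu'})(Q_\mu)\|.\tag{S14}$$
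If $\mu$ is invariant under reflection through $\mathcal E$, uniqueness gives $Q_\mu\in\mathcal E$. It suffices to check A4 for the projection of $Y$ onto $\mathcal E$.

**Reduction to two laws.** Let $\epsilon\le1$. Suppose that two such laws have quantiles $y_0,y_1\in\mathcal E$ with
$$\|y_0\|+\|y_1\|\le C\epsilon,\qquad \|y_0-y_1\|\ge c\epsilon,\qquad \mathrm{Hel}^2\le(n\epsilon^{1/a})^{-1}.\tag{S15}$$
Here $\mathrm{Hel}^2$ is the squared Hellinger distance between the laws of one subject's measurements. We show that the minimax risk is then at least $c\epsilon^2$.

Let $N=\lceil\epsilon^{-1/a}\rceil$, and let $X$ be uniform on $\{N^{1/2-a}e_j:j\le N\}$. If $a=\infty$, take $N=1$ and $X=e_1$. Assumption A1 holds.

For $\omega\in\{0,1\}^N$, assign law number $\omega_j$ to the $j$th covariate value. The conditional quantile is linear in $X$. Its operator satisfies $\|B_\omega\|_\beta^2\le CN^{2a}\epsilon^2\le C$, as norms on $\mathcal E$ are equivalent. Neighboring models have $n$-sample affinity at least $\{1-1/(2n)\}^n\ge1/2$. Assouad's lemma proves the claim.

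**The first term.** Compare $\mu_0$ with $(1-\epsilon)\mu_0+\epsilon\mu_0(\cdot\mid\mathcal A)$. The value $S(0)$ changes by $\epsilon$ times a fixed nonzero vector. Moreover, $\mathrm{Hel}^2\le C\epsilon^2$, even for complete curves. By (S14), condition (S15) holds with $\epsilon=c\delta_1$.

**The second term.** Take $X=e_1$, standard normal noise, and $J=\lceil(nm)^{1/(2\beta+1)}\rceil$. Let
$$Y=Y_0+cJ^{-\beta-1/2}\sum_{J<l\le2J}\omega_l\phi_l,\qquad \omega_l\in\{0,1\}.$$
The quantile is the added function. Even when $Y_0$ is revealed, neighboring models have Kullback–Leibler divergence at most $c^2nmJ^{-2\beta-1}\le c^2$. Assouad's lemma gives risk at least $cJ^{-2\beta}\asymp\delta_2^2$.

**A random direction.** For $i\le J$, choose a unit vector $\psi_i$ orthogonal to $\tau$ in the span of $\phi_{\lceil p\rceil+2i-1}$ and $\phi_{\lceil p\rceil+2i}$. Then $\psi_i\perp\mathcal E$ and $\|\psi_i\|_\infty\le2$.

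Let $W=J^{-1/2}\sum_i\pm\psi_i$ with independent fair signs, conditioned on $\int W^4\le96$. The conditioning event has probability at least $1/2$. The law of $W$ is symmetric, and
$$\|W\|=1,\qquad \|W\|_\beta\le CJ^\beta,\qquad \|W\|_\infty\le2\sqrt J.$$
For an independent copy $W'$ and a fixed function $0\le w\le2$, put $\Gamma=\int wWW'$. Then $|\Gamma|\le2$. The sub-Gaussian bound for Rademacher sums, with a factor four for the conditioning, gives
$$\mathbb Ee^{t\Gamma}-1=\mathbb E\{\cosh(t\Gamma)-1\}\le4(e^{2t^2/J}-1),\qquad t\in\mathbb R.\tag{S16}$$

**The third term.** Put $\epsilon=c\delta_3$ and $J=\lceil\delta_3^{-1/(2\beta)}\rceil$. Under binary noise, compare $Y_0$ with $Y_0+\sqrt\epsilon\,\mathbb I(Y_0\in\mathcal A)W$. For the second law,
$$S(0)-\tau=\mathbb E\big[\mathbb I(Y_0\in\mathcal A)\,Y_0\{\|Y_0\|^{-1}-(\|Y_0\|^2+\epsilon)^{-1/2}\}\big].$$
This vector has norm $O(\epsilon)$, and its first coordinate is at least a constant times $\epsilon$.

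Given $Y_0\in\mathcal A$, the chi-squared divergence between the two laws of the measurements is $\mathbb E(1+\epsilon\Gamma)^m-1$, with $w=(1-Y_0^2)^{-1}$. By (S16) and $\mathrm{Hel}^2\le2$,
$$\mathrm{Hel}^2\le Cm^2\epsilon^2/J\le Cc^2(n\delta_3^{1/a})^{-1}.$$
Thus (S15) holds for small $c$.

**The fourth term.** For a small constant $c_0$, put
$$K'=\lceil k\rceil,\qquad J=\lceil L^{-1/(2\beta)}\rceil,\qquad \ell=c_0L,\qquad h_0^2=\frac{\ell}{48K'^2},\qquad \epsilon=h_0^p.$$
Then $\epsilon\asymp h^p$. Consider $G(s)=h_0(h_0^2+s)^{-1/2}$ on $[0,\ell]$.

Suppose that a polynomial $P$ of degree at most $K'$ has $\|P-G\|_\infty=e_*\le1$. Markov's polynomial inequality gives $\|P'\|_\infty\le2K'^2\|P\|_\infty/\ell\le4K'^2/\ell$. Hence
$$1/2=G(0)-G(3h_0^2)\le2e_*+1/4,$$
so $e_*\ge1/8$. There are therefore laws $\nu_0,\nu_1$ on $[0,\ell]$ with the same first $K'$ moments and $|\int G\,d(\nu_0-\nu_1)|\ge1/4$.

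Let $U$ be uniform on the ball of radius $1/100$ in $\mathcal E$, and put $Y'=h_0(\phi_1+U)$. With $U$, $s\sim\nu_i$ and $W$ independent, define
$$\mu^{(i)}=(1-\epsilon)\mu_0+\epsilon\,\mathrm{Law}(Y'+\sqrt s\,W),\qquad i=0,1.$$
The second component gives a ball of radius $r$ mass at most $\epsilon\min\{1,(100r/h_0)^{\dim\mathcal E}\}\le(100r)^p$. So A4 holds.

By (S14), the quantiles satisfy $\|y_i\|\le C\epsilon\le h_0/100$. By (S1), $\operatorname{sgn}(y_0-Y'-\sqrt sW)$ is within $1/25$ of $\operatorname{sgn}(-h_0\phi_1-\sqrt sW)$, whose first coordinate is $-G(s)$. Consequently,
$$\|(S_{\mu^{(0)}}-S_{\mu^{(1)}})(y_0)\|\ge\epsilon(1/4-2/25),$$
and (S14) gives $\|y_0-y_1\|\ge c\epsilon$.

It remains to bound $\mathrm{Hel}^2$. Condition on the second component and on $Y'$. Let $\mathcal L_s$ be the density of the $m$ measurements, averaged over $W$, relative to their law at $s=0$. Under that law, $\mathbb E\mathcal L_s\mathcal L_{s'}=\Psi(\sqrt{ss'})$, where
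$$\Psi(t)=\mathbb E(1+t\Gamma)^m\ \text{ for binary noise},\qquad \Psi(t)=\mathbb E\Big(\int e^{tWW'}\Big)^m\ \text{ for normal noise}.$$
We take $w=(1-Y'^2)^{-1}$ in the binary case and $w=1$ in the normal case. By symmetry, $\Psi(t)=\sum_j\alpha_jt^{2j}$. Moment matching gives
$$\mathbb E\Big\{\int\mathcal L_s\,d(\nu_0-\nu_1)\Big\}^2=\sum_j\alpha_j\Big\{\int s^j\,d(\nu_0-\nu_1)\Big\}^2\le\sum_{j>K'}|\alpha_j|\ell^{2j}.\tag{S17}$$

If $k=m$, use binary noise. Then $\Psi$ has degree at most $m$, so (S17) vanishes. The two laws of the measurements are identical.

If $k=\log n$, use either noise. Let $t$ be complex with $|t|=e^2\ell$. Since $J\le2/L$, we have $|tWW'|\le1$ for small $c_0$. As $\int W^2W'^2\le96$, it follows that $\int e^{tWW'}=1+t\Gamma+O(|t|^2)$. For both noises, (S16) and $|\Gamma|\le2$ now give
$$|\Psi(t)|\le8\exp\big\{Cm|t|^2+2\min(m^2|t|^2/J,\ m|t|)\big\}.$$

By (2.1), either $mL=k$ or $m^2L^{2+1/(2\beta)}=k$. In both cases, $\min(m^2L^2/J,mL)\le k$ and $mL^2\le k$. So $|\Psi(t)|\le8e^k$ for small $c_0$. Cauchy's estimate bounds (S17) by
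$$8e^k\sum_{j>K'}e^{-4j}\le n^{-3}.$$
The $L^1$ distance between the two laws, and hence $\mathrm{Hel}^2$, is at most $n^{-3/2}$. Thus (S15) holds.

The four bounds prove (3.1). The first and second hold with normal noise, and so does the fourth when $m\ge\log n$. Since $\delta_3\le\delta_2$ for $a\ge2\beta$, the last assertion of Theorem 2 follows. ∎

### S5. Proof of Theorem 1

Under two $m$-equivalent models, $\hat B$ has the same law, and $\|\cdot\|_X$ is the same seminorm. Theorem 2 gives $\|B-B'\|_X\le C\delta$ for every $n$. Letting $n\to\infty$ yields $\mathcal D_m\le Cm^{-p}$. The construction for the fourth term, with $k=m$ and $X=e_1$, gives the reverse bound.

For the noiseless assertion, take $X=e_1$. Choose infinitely differentiable unit vectors $\chi_1,\dots,\chi_{m+1}$, orthogonal to $\mathcal E$, with disjoint compact supports in $(0,1)$. Let
$$Y=Y_0\pm\epsilon\,\mathbb I(Y_0\in\mathcal A)\sum_{i=1}^{m+1}\omega_i\chi_i,$$
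with an independent fair sign. Under the first law, $\omega$ is uniform on the binary vectors with even sum. Under the second, it is uniform on those with odd sum. Both models belong to $\mathcal P$ for small $\epsilon$.

Any $m$ coordinates of $\omega$ are independent fair bits under both laws, and $m$ sampling times meet at most $m$ supports. The noiseless models are therefore $m$-equivalent.

For small $\epsilon$, (S14) places both quantiles in $\{y\in\mathcal E:\|y\|<b/4\}$. At any such $y$, the first coordinate of $S_{\rm even}(y)-S_{\rm odd}(y)$ is
$$2^{-m}\,\mathbb E\Big[\mathbb I(Y_0\in\mathcal A)\langle y-Y_0,\phi_1\rangle\sum_{j=0}^{m+1}(-1)^j\binom{m+1}j\big(\|y-Y_0\|^2+j\epsilon^2\big)^{-1/2}\Big].$$
The inner product is negative when $Y_0\in\mathcal A$. The sum equals
$$\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t\|y-Y_0\|^2}(1-e^{-t\epsilon^2})^{m+1}\,dt>0.$$
Hence the two spatial distribution functions cannot both equal $\tau$ at $y$, and the two quantiles differ. ∎
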